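# Multi-access Coded Caching with Asymptotically Optimal Rate under PDA and Arbitrary Placement for Small Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic multi-access caching system with $K$ users, access degree $L\ge2$ and integer $\gamma=KM/N\ge2$. Wang, Cheng and Wu bounded the rate of placement delivery arrays (PDAs) under one fixed placement, the consecutive cyclic placement. We remove the restriction on the placement. For $K\ge8\gamma L$, we prove that the least rate of any PDA is within $\frac32L(L-1)M/N$ of
$$\frac{K-\gamma L-(\gamma-1)(L-1)}{\gamma+1}.$$
The proof combines a new converse with a new construction. When $32\gamma L\le K\le\gamma^2L/8$, the construction has a strictly lower rate than the recent determinant scheme of Wan et al. When $K\ge\gamma(\gamma+2)L$, no PDA can match that scheme. Finally, for fixed $\gamma$ and $K/L\to\infty$, we find the order of subpacketization at which PDAs reach each coded caching gain. In this regime the consecutive cyclic scheme has asymptotically optimal gain among PDAs with linear subpacketization if $L=o(\sqrt K)$, but not if $L/\sqrt K\to\infty$.

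## I. Introduction

A content network can relieve its busiest hours by storing parts of its library near the users in advance. Maddah-Ali and Niesen (MN) [1] showed that stored content also acts as side information, so that one coded transmission can serve many users. Their scheme cuts each file into a very large number of packets. To study this cost, Yan et al. [2] introduced the placement delivery array (PDA). A PDA describes a scheme in which all files are placed in the same uncoded way and each missing packet is decoded from a single XOR.

This paper asks how well PDAs can perform in the multi-access system of [3] when the placement may be chosen freely.

*Notations:*

- $[a:b]=\{a,a+1,\ldots,b\}$ and $z^+=\max\{z,0\}$.
- User and cache-node indices are read modulo $K$.
- $\mathbf P(j,k)$ is the entry of $\mathbf P$ in row $j$ and column $k$.
- We write $\ell=L-1$.

### A. Multi-access caching system

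The $(K,L,M,N)$ system has a server with $N$ unit-size files, $K$ cache-nodes of size $M$, and $K$ users. User $k$ reads cache-nodes $k,\ldots,k+L-1$. Each cache-node is therefore read by $L$ consecutive users. We call this set of users its *arc*.

A scheme has two phases.

- **Placement phase:** Each file is cut into $F$ equal packets, and packets are copied into the cache-nodes before the requests are known. The number $F$ is the *subpacketization*.
- **Delivery phase:** User $k$ requests file $W_{d_k}$. The server broadcasts at most $R$ units, from which every user must decode its file. The number $R$ is the *rate*, and $g=(K-\gamma L)/R$ is the *coded caching gain*.

Throughout, $L\ge2$ and $\gamma=KM/N$ is an integer in $[2:\lfloor K/L\rfloor]$.

### B. Previous Results

Hachem et al. [3] achieved
$$R_{CW}=\frac{K-\gamma L}{\gamma+1}$$
for $L\mid K$, by running the MN scheme on each residue class of users modulo $L$. Cheng et al. [5] achieved this rate for all $K$ with a PDA, which we call the CW scheme. For $\gamma=2$, Serbetci, Parrinello and Elia (SPE) [6] obtained a gain above $3$, using XORs that serve up to four users.

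Wang, Cheng and Wu [4] introduced the consecutive cyclic placement, in which each subfile is retrieved by $\gamma L$ consecutive users. They determined the best gain of a PDA under this placement to within $1$. For $K\ge3\gamma L$ that gain is $2$, and their scheme attains it with $F=2K$. Further PDAs with linear subpacketization appear in [7].

Outside the PDA framework, Reddy and Karamchandani [8], [9] lowered the rate by index coding. The best general result known to us is due to Wan, Wei, Cheng and Caire [10]. Their determinant scheme achieves
$$R_{\det}=\frac{(K-\gamma L)(K-\gamma L+\gamma)}{K(\gamma+1)}.\tag{1}$$
For $N\ge K$, they show that (1) is optimal under the cyclically $L$-separated placement, which uses every set of $\gamma$ disjoint arcs equally. They also show that every scheme with uncoded placement has rate at least
$$\Phi_\gamma=\frac1K\sum_{i=0}^{K-1}\big(K-\gamma(L+i)\big)^+.\tag{2}$$
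For fixed $\gamma,L$ and large $K$, (2) is about $K/(2\gamma)$, while (1) is about $K/(\gamma+1)$.

### C. Contributions

- We bound the rate of every PDA under every placement (Theorem 1). Packets may be stored different numbers of times, and their arcs may overlap.
- We construct PDAs that nearly meet this bound when $K\ge8\gamma L$ (Theorem 2 and Corollary 1). For fixed $\gamma$ and $L$, the additive gap is $O(1/K)$, although the rate grows linearly in $K$.
- We show that our PDA beats (1) when $32\gamma L\le K\le\gamma^2L/8$, and that (1) beats every PDA when $K\ge\gamma(\gamma+2)L$.
- For fixed $\gamma$, $p\le\gamma$ and $K/L\to\infty$, we show that the threshold subpacketization for a PDA of gain $p+1$ is $(K/L)^p$ (Theorem 3).

Section II defines the arrays. Section III states the results and compares them with earlier work. Section IV gives the constructions, and Section V concludes. The converses are proved in the Appendices.

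## II. Placement and delivery array

**Definition 1.** A *placement* assigns to each $j\in[1:F]$ a set of cache-nodes, which store packet $j$ of every file. Each cache-node is used for at most $\gamma F/K$ indices. The *cost* $c_j$ is the number of cache-nodes assigned to $j$, and $T_j$ is the union of their arcs.

Every placement satisfies
$$\sum_{j=1}^Fc_j\le\gamma F.\tag{3}$$

**Definition 2** ([2], [5]). A *PDA* for a placement is an $F\times K$ array $\mathbf P$ over $\{*\}\cup[1:S]$ in which $\mathbf P(j,k)=*$ exactly when $k\in T_j$, and which satisfies the following conditions.

- **C2:** Every integer in $[1:S]$ occurs.
- **C3:** If distinct positions $(j_1,k_1)$ and $(j_2,k_2)$ hold the same integer, then $\mathbf P(j_1,k_2)=\mathbf P(j_2,k_1)=*$.

The definition in [2] has a further condition C1, which requires equally many stars in all columns. We omit it, because Definition 1 already imposes the memory constraint. Our converses therefore hold with or without C1. Construction 1 below satisfies C1, while Construction 2 need not.

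**Lemma 1** ([2], [5]). A PDA gives a scheme with subpacketization $F$ and rate $S/F$. For each integer $s$, the server sends $\bigoplus_{\mathbf P(j,k)=s}W_{d_k,j}$.

Let $R_{PDA}$ be the infimum of $S/F$ over all $F$, all placements and all PDAs. We will build PDAs using the following criterion.

**Lemma 2.** Give each non-star position a label, and associate a set of users $G_s$ with each label $s$. Suppose that whenever $(j,k)$ has label $s$:

1. $k\in G_s$ and $G_s\setminus\{k\}\subseteq T_j$;
2. the row $j$ is determined by $s$ and $k$.

Then numbering the labels that occur gives a PDA.

*Proof.* By the second condition, distinct positions with the same label lie in distinct columns. The first condition then gives C3. ∎

## III. Main results

Define
$$R_0=\frac{K-\gamma L-(\gamma-1)\ell}{\gamma+1}.$$

**Theorem 1.** Every PDA, under any placement and with any subpacketization, has rate
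$$R\ge R_0-\frac{\ell}{\gamma+1}.$$
If $K\ge(\gamma^2+2\gamma-2)\ell$, then $R\ge R_0$.

The proof is in Appendix A. The value $R_0$ has a simple interpretation. A packet with $\gamma$ well-separated arcs is missed by $K-\gamma L$ users, and $2\gamma\ell$ of them lie within distance $\ell$ of an arc. Serving these users with gain $2\gamma$, and the others with gain $\gamma+1$, costs exactly $R_0$. The next theorem shows that this can nearly be arranged.

**Theorem 2.** Let $K'=K-(2\gamma-1)\ell$ and $D=K-\gamma(4L-3)$, and assume $D>0$. There is a PDA with $F=2K\binom{K'}{\gamma}$ whose rate is at most
$$R_{new}=\ell+\frac{\binom{K'-\ell}{\gamma+1}+\frac{L\ell}{4}\binom{K'+2\ell}{\gamma-1}}{\binom{K'}{\gamma}}\;\le\;R_0+\frac{3\gamma L\ell}{4D}.\tag{4}$$

The proof is in Section IV-B.

**Corollary 1.** If $K\ge8\gamma L$, then
$$|R_{PDA}-R_0|\le\frac32L(L-1)\frac MN.$$

*Proof.* The upper bound follows from (4), since $D\ge K/2$. For the lower bound, Theorem 1 gives $R_{PDA}\ge R_0$ unless $K<\gamma(\gamma+2)\ell$. In that case,
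$$R_0-R_{PDA}\le\frac{\ell}{\gamma+1}<\frac{\gamma+2}{\gamma+1}\cdot\frac{\gamma\ell^2}{K}\le\frac{4\gamma\ell^2}{3K}.\qquad∎$$

The subpacketization in Theorem 2 is not linear in $K$. The next theorem shows what is possible when it is limited.

**Theorem 3.** Fix $\gamma$ and $p\in[1:\gamma]$, and consider a sequence of systems with $K/L\to\infty$.

(a) If $F=o\big((K/L)^p\big)$, then every PDA with $F$ rows has gain at most $p+o(1)$.

(b) If $K\mid F$ and $F/(K/L)^p\to\infty$, then some PDA with $F$ rows has gain at least $p+1-o(1)$.

Part (a) is proved in Appendix B and part (b) in Section IV-C.

**Corollary 2.** Fix $\gamma$, and let $L=K^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/(1-\alpha)$ is not an integer. As $K\to\infty$, the best gain of a PDA with $F=K$ tends to
$$1+\min\Big\{\gamma,\Big\lfloor\frac1{1-\alpha}\Big\rfloor\Big\}.$$
Allowing $F=O(K)$ does not increase this limit.

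*Proof.* Let $p$ be the minimum above. Since $p(1-\alpha)<1$, Theorem 3(b) gives achievability. If $p<\gamma$, then $(p+1)(1-\alpha)>1$, and Theorem 3(a) with $p+1$ gives the converse. If $p=\gamma$, the converse follows from Theorem 1. ∎

We now compare these results with earlier work.

- *Comparison to the consecutive cyclic scheme [4].* Fix $\gamma$ and let $K/L\to\infty$. That scheme has gain $2$. By Theorem 3 with $p=2$, this gain is asymptotically optimal among all PDAs with $F=O(K)$ if $L=o(\sqrt K)$. If $L/\sqrt K\to\infty$, gain $3-o(1)$ is achievable with $F=K$.

- *Comparison to the CW scheme [5].* We have $R_{CW}-R_0=(\gamma-1)\ell/(\gamma+1)$. For fixed $\gamma,L$ and $K\to\infty$, this is exactly the limiting amount by which a PDA can improve on the CW scheme.

- *Comparison to the determinant scheme [10].* Let $\theta=\gamma L/K$. Expanding (1) gives
$$R_{\det}-R_0=\frac{\ell(\gamma\theta-1)}{\gamma+1}=\ell\Big(\theta-\frac{1+\theta}{\gamma+1}\Big).$$
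If $K\ge\gamma(\gamma+2)L$, then $\gamma\theta<1$, and Theorem 1 gives $R_{\det}<R_0\le R_{PDA}$.

  If $32\gamma L\le K\le\gamma^2L/8$, then $\theta\le1/32$, $\gamma\ge8/\theta$ and $D\ge7K/8$. Hence
$$R_{new}-R_0\le\tfrac67\ell\theta<\big(1-\tfrac{33}{256}\big)\ell\theta\le R_{\det}-R_0.$$
The improvement is small, and this range requires $\gamma\ge256$. For $N\ge K$, it shows that the cyclically $L$-separated placement is not an optimal uncoded placement in this range.

- *Comparison to the SPE scheme [6].* At $(K,L,\gamma)=(20,4,2)$, the SPE rate is $23/7$, as evaluated in [10], and $R_{\det}=14/5$. Theorem 1 shows that no PDA has rate below $3$. At such small parameters the SPE scheme is better than our construction.

- *Numerical comparison.* The table gives rounded values. The optimal PDA rate lies between the two bold columns. The first and last rate columns concern general delivery schemes.

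| $(K,L,\gamma)$ | Converse (2) | **Theorem 1** | **Theorem 2** | $R_{CW}$ | $R_{\det}$ |
|---|---|---|---|---|---|
| $(60,3,3)$ | 7.65 | **11.75** | **12.04** | 12.75 | 11.48 |
| $(200,5,3)$ | 28.99 | **44.25** | **44.51** | 46.25 | 43.48 |
| $(1000,10,4)$ | 115.68 | **186.60** | **186.89** | 192.00 | 185.09 |

## IV. The proposed schemes

### A. The scheme in Theorem 2

We cut the cycle into a path and leave at least $\ell$ users between successive arcs of each packet. Delivery uses three kinds of messages. The first adapts the shifting rule of the CW scheme [5] to this wider spacing. The second serves both endpoints of each of $\gamma$ arcs, in the spirit of the four-user XORs of [6]. The third serves users that lie close to two arcs.

**Example 1.** Let $K=20$ and $L=\gamma=2$. Packets are indexed by pairs $(a_1,a_2)$ with entries in $[1:19]$ and $a_2-a_1\ge3$. Packet $(a_1,a_2)$ is retrieved by users $a_1,a_1+1,a_2,a_2+1$. Each index has two copies, marked by a superscript. Typical messages of the three kinds are
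$$W^0_{d_3,(7,13)}\oplus W^0_{d_8,(3,13)}\oplus W^0_{d_{14},(3,8)},$$
$$W^0_{d_5,(6,11)}\oplus W^0_{d_6,(4,11)}\oplus W^0_{d_{11},(5,12)}\oplus W^0_{d_{12},(5,10)},$$
$$W^0_{d_9,(7,10)}\oplus W^1_{d_{10},(8,11)}.$$
There are $272$ packets, and at most $1120$, $272$ and $19$ messages of the three kinds. The rate is therefore at most $83/16$, compared with $R_0=5$ and $R_{CW}=16/3$. Taking all cyclic shifts balances the cache-nodes without changing the rate.

The general construction is as follows.

**Construction 1.** Let $\mathcal A_r$ be the set of vectors $\mathbf a=(a_1,\ldots,a_r)$ with entries in $[1:K-\ell]$ and $a_{i+1}-a_i\ge2\ell+1$. The arcs of $\mathbf a$ are $[a_i:a_i+\ell]$. The rows are indexed by $(e,\mathbf a)\in\{0,1\}\times\mathcal A_\gamma$, with stars on the arcs of $\mathbf a$.

Consider a non-star position $((e,\mathbf a),k)$, where $k\in[1:K]$. Let $i$ be the number of arcs to the left of $k$, and put
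$$x=k-a_i-\ell,\qquad y=a_{i+1}-k.$$
Here $x=\infty$ if $i=0$, and $y=\infty$ if $i=\gamma$. The position is labelled as follows, with labels from different cases regarded as distinct.

1. **Both $x,y>\ell$.** The label is $(e,\mathcal P)$, where
$$\mathcal P=\{a_1,\ldots,a_i,\ k,\ a_{i+1}+\ell,\ldots,a_\gamma+\ell\}.$$
2. **Exactly one of $x,y$ is at most $\ell$.** If $y\le\ell$, obtain $\mathbf b$ from $\mathbf a$ by replacing $a_{i+1}$ with $k$. If $x\le\ell$, obtain $\mathbf b$ by replacing $a_i$ with $k-\ell$. The label is $(e,\mathbf b,\min\{x,y\})$.
3. **Both $x,y\le\ell$.** Obtain $\mathbf b$ by replacing the two entries $a_i,a_{i+1}$ with the single entry $k-e\ell$. The label is $(\mathbf b,x,y)$.

Finally, stack the $K$ cyclic column shifts of this array, using disjoint label sets for different shifts.

### B. Proof of Theorem 2

*Placement.* Removing the compulsory spacing gives $|\mathcal A_r|=\binom{K-(2r-1)\ell}{r}$. Thus $F=2K\binom{K'}\gamma$. Every row has $\gamma$ disjoint arcs. By cyclic symmetry, each cache-node is used in exactly $\gamma F/K$ rows, and each column has $\gamma LF/K$ stars.

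*Delivery.* We check Lemma 2 and count the labels in one shift.

In Case 1, consecutive elements of $\mathcal P$ differ by at least $2\ell+1$. Indeed, the two differences next to $k$ are $x+\ell$ and $y+\ell$, and the others are differences of $\mathbf a$. So there are at most $2\binom{K-2\gamma\ell}{\gamma+1}=2\binom{K'-\ell}{\gamma+1}$ labels. Take $G_s=\mathcal P$. The elements below $k$ are left endpoints of the arcs of $\mathbf a$, and those above $k$ are right endpoints. They are therefore covered, and they determine $\mathbf a$.

In Case 2, suppose $y\le\ell<x$. The other possibility is its mirror image. We have $k<a_{i+1}$, and $k-a_i=x+\ell\ge2\ell+1$ if $i\ge1$. Hence $\mathbf b\in\mathcal A_\gamma$, and Case 2 has at most $2\ell\binom{K'}\gamma$ labels in total.

Let $G_s$ be the set of the $2\gamma$ endpoints of the arcs of $\mathbf b$. User $k$ is a left endpoint, and $\mathbf a$ is recovered by moving that arc $y$ places to the right. The moved arc $[k+y:k+y+\ell]$ still contains $k+\ell$, and the other arcs do not move. Both conditions of Lemma 2 follow.

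In Case 3, both $k$ and $k-\ell$ lie strictly between $a_i$ and $a_{i+1}$, so $\mathbf b\in\mathcal A_{\gamma-1}$. Moreover, $x+y=a_{i+1}-a_i-\ell\ge\ell+1$, which leaves $L\ell/2$ possible pairs $(x,y)$. So there are at most $\frac{L\ell}2\binom{K'+2\ell}{\gamma-1}$ labels.

Again let $G_s$ be the set of endpoints of the arcs of $\mathbf b$. User $k$ is a left endpoint if $e=0$ and a right endpoint if $e=1$, so the label and $k$ determine $e$. We recover $\mathbf a$ by replacing the arc containing $k$ with
$$[k-x-\ell:k-x]\quad\text{and}\quad[k+y:k+y+\ell].$$
These arcs contain $k-\ell$ and $k+\ell$, respectively. Hence $G_s\setminus\{k\}$ is covered.

Dividing the total number of labels by $2\binom{K'}\gamma$ gives $R_{new}$.

*The estimate.* A random $r$-subset of an $m$-set avoids $i$ given elements with probability at least $1-ir/m$. That is,
$$\binom{m-i}{r}\ge\Big(1-\frac{ir}m\Big)\binom mr.\tag{5}$$
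We have $R_0=\binom{K'}{\gamma+1}/\binom{K'}\gamma$, and Pascal's rule gives
$$\binom{K'-\ell}{\gamma+1}=\binom{K'}{\gamma+1}-\sum_{i=1}^{\ell}\binom{K'-i}\gamma.$$
By (5) and $K'\ge D$,
$$\ell+\frac{\binom{K'-\ell}{\gamma+1}}{\binom{K'}\gamma}\le R_0+\frac{\gamma L\ell}{2D}.$$
Applying (5) with $m=K'+2\ell$, $i=2\ell$ and $r=\gamma-1$ gives
$$\frac{\binom{K'}\gamma}{\binom{K'+2\ell}{\gamma-1}}\ge\frac{K'-\gamma+1}\gamma\Big(1-\frac{2\ell(\gamma-1)}{K'+2\ell}\Big)\ge\frac{K'-\gamma+1-2\ell(\gamma-1)}\gamma\ge\frac D\gamma.$$
The remaining term of $R_{new}$ is thus at most $\gamma L\ell/(4D)$. This proves (4). ∎

### C. The scheme in Theorem 3(b)

We serve each residue class of users modulo $L$ separately, as in [3]. The scheme in [3] repeats all rows for each of $L$ offsets. We avoid this factor $L$ by giving different offsets to different rows.

**Construction 2.** Write $F=vK$ and $q=\lfloor K/L\rfloor$. Consider the ordered $p$-tuples of distinct elements of $\mathbb Z_q=[0:q-1]$. Adding $1$ to all coordinates splits these tuples into $\Omega\le q^{p-1}$ orbits, each of size $q$.

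Take $u=\lfloor vL/\Omega\rfloor$ copies of every orbit. Give each copy an offset $z\in[0:L-1]$, using each offset at most $v$ times. A tuple $\mathbf b$ in a copy with offset $z$ gives a row with arcs
$$[b_iL+z+1:b_iL+z+L],\qquad i\in[1:p].$$
This defines $F'=u\Omega q\le F$ rows. The other $F-F'$ rows are not cached.

For $\rho\in[1:L]$, define the *$\rho$-view* of a cached row to be $\mathbf b$ if $\rho>z$, and $\mathbf b+(1,\ldots,1)$ otherwise. For each $\rho$, every tuple is the $\rho$-view of exactly $u$ rows. Number these rows $1,\ldots,u$.

Consider a non-star position in column $bL+\rho$, where $b\in[1:q-1]$. If its row is the $e$-th row with $\rho$-view $\mathbf b'$, label it by $\rho$, $e$ and the cyclic order $(b,b'_1,\ldots,b'_p)$. Give every other non-star position its own label.

*Proof of Theorem 3(b).* Each element of $\mathbb Z_q$ occurs in exactly $p$ tuples of an orbit. So each cache-node is used at most $pv\le\gamma F/K$ times.

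For $b\in[1:q-1]$, user $bL+\rho$ has a star in a cached row exactly when $b$ occurs in its $\rho$-view. Let $G_s$ consist of the users $bL+\rho$ with $b\ne0$ in the cyclic order of $s$. Rotating that order to start at $b$ recovers the view, and $e$ then identifies the row. Lemma 2 applies.

There are at most $LF'(q-p)/(p+1)\le KF/(p+1)$ such labels. Every other non-star position lies in one of at most $2L$ columns, or in an uncached row. Since $F'\ge(vL-\Omega)q$, the number of uncached rows is at most $FL/K+q^p=o(F)$. Hence $R\le K/(p+1)+o(K)$. ∎

## V. Conclusion

For integer $\gamma\ge2$ and $K\ge8\gamma L$, we determined the optimal PDA rate over all placements up to an additive $\frac32L(L-1)M/N$. For fixed $\gamma$ and $K/L\to\infty$, we also found the subpacketization threshold of each gain. These results show how much can be gained over the consecutive cyclic placement, both with and without a linear limit on subpacketization.

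Our converses apply only to PDAs. We have not determined the exact value of $R_{PDA}$ at finite $K$, and Corollary 1 does not cover $K<8\gamma L$.

## Appendix A: Proof of Theorem 1

We use the standard dual method for clique covers. We weight the non-star positions so that each integer has total weight at most $1$. The total weight of the array is then a lower bound on $S$. For $L=1$, the weight $1/(c_j+1)$ recovers the gain bound $\gamma+1$ of [2]. For $L\ge2$, our weights also depend on the distances to the arcs.

For a non-star position $(j,k)$, let $x$ and $y$ be the least positive integers with $k-x\in T_j$ and $k+y\in T_j$. Set $x=y=\infty$ if $T_j$ is empty. The *cost* of the position is $c=c_j$. Its *type* $\sigma\in\{0,1,2\}$ counts how many of the two distances are at most $\ell$.

Define the *bonus* $\beta$ of the position as follows.

- If $c\ne\gamma$, then $\beta=0$.
- If $c=\gamma$ and $\sigma\le1$, then $\beta=\sigma/2$.
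- If $c=\gamma$ and $\sigma=2$, consider the inequalities
$$2x+y>\ell,\qquad x+2y>\ell.\tag{6}$$
Set $\beta=1$ if both hold, $\beta=1/2$ if exactly one holds and $\gamma=2$, and $\beta=0$ otherwise.

We use the two weights
$$w_0=\frac{2-\sigma}{2(c+1)},\qquad w=w_0+\frac{\beta}{\gamma(\gamma+1)}.$$
They satisfy $w_0\le w\le1/(c+1)$. If $\sigma\ge1$, then
$$w\le\frac1{2(c+1)}\ \text{ for }c\ne\gamma,\qquad w\le\frac1{2\gamma}\ \text{ for }c=\gamma.\tag{7}$$
In particular, $w\le1/(2c)$ whenever $\sigma\ge1$.

Put
$$\varphi(c)=\frac{K-cL-c\ell}{c+1}=\frac{K+2\ell+1}{c+1}-(2\ell+1),$$
so that $R_0=\varphi(\gamma)+\ell/(\gamma+1)$.

**Proposition 1.** A row of cost $c$ has total $w_0$-weight at least $\varphi(c)$. A row of cost $\gamma$ has total $w$-weight at least $R_0$.

*Proof.* A row of cost $0$ has weight $K=\varphi(0)$. For $c\ge1$, the non-star positions form at most $c$ maximal cyclic runs. Add empty runs so that there are exactly $c$. Their lengths sum to at least $K-cL$.

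In a run of length $h$, exactly $(h-\ell)^+$ positions have $x>\ell$, and equally many have $y>\ell$. Its $w_0$-weight is therefore $(h-\ell)^+/(c+1)$. Summing over the runs proves the first claim.

Now let $c=\gamma$. It suffices to show that every run has $w$-weight at least
$$\frac{h-\ell}{\gamma+1}+\frac{\ell}{\gamma(\gamma+1)}.\tag{8}$$
Within the run, $x+y=h+1$. If $h\ge\ell$, both inequalities in (6) hold. Thus $\beta=\sigma/2$ throughout the run, and the bonuses sum to $\ell$. This gives (8).

If $h=\ell-\delta$ with $\delta\ge1$, every position has type $2$. The inequalities in (6) become $x\ge\delta$ and $y\ge\delta$, and each fails at fewer than $\delta$ positions. The bonuses sum to at least $h-\delta$ if $\gamma=2$, and at least $h-2\delta$ if $\gamma\ge3$. In both cases the sum is at least $\ell-\gamma\delta$, which gives (8). ∎

**Proposition 2.** The positions holding any one integer have total $w_0$-weight at most $1$. If $K>(2\gamma+1)\ell$, their total $w$-weight is also at most $1$.

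*Proof.* By C3, these positions lie in distinct columns. Let $G$ be this set of columns, and identify each member of $G$ with its position. The arcs in the row of a member $k$ cover $G\setminus\{k\}$ and avoid $k$. The claim is immediate if $|G|=1$, so assume $|G|\ge2$.

List $G$ in cyclic order. A *step* goes from one member to the next, and it is *short* if its length is at most $\ell$. The distances $x,y$ of a member are at most the lengths of its incoming and outgoing steps.

Suppose first that all steps are short. Then all members have type $2$, and the $w_0$-weight is zero. If some member $k$ has cost $\gamma$, its arcs split $G\setminus\{k\}$ into at most $\gamma$ consecutive groups, each spanning distance at most $\ell$. At most $\gamma+1$ further steps complete the cycle, so $K\le(2\gamma+1)\ell$. For larger $K$, no member has cost $\gamma$, and the $w$-weight is also zero.

Now suppose some step is not short. We show that the $w$-weight is at most $1$, with no condition on $K$. Deleting the steps that are not short splits $G$ into *chains*. The members lying in any arc form a consecutive part of one chain, spanning distance at most $\ell$.

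Partition each chain greedily from the left. Each group starts at the first unassigned member, called its *leader*, and contains all following members of the chain within distance $\ell$ of it. Let $n$ be the total number of leaders. No arc contains two leaders. Hence
$$\text{every member has cost at least }n-1,\text{ and every non-leader has cost at least }n.\tag{9}$$

We also need a bound on the bonuses.

**Claim.** Suppose consecutive members of a chain span distance at most $\ell$. Excluding the first and last of them, their bonuses sum to at most $3/2$ if $\gamma=2$, and at most $1$ if $\gamma\ge3$.

To prove this, list the step lengths between these members twice each:
$$s_1,s_1,s_2,s_2,\ldots.$$
This list has sum at most $2\ell$. Every inner member has type $2$. Each inequality of (6) that it satisfies gives a window of three consecutive terms with sum greater than $\ell$. Different inequalities, over all inner members, give different windows. No two such windows are disjoint, so there are at most three. The Claim follows from the definition of $\beta$.

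It now suffices to show that a chain $k_1,\ldots,k_m$ with $r$ leaders has weight at most $r/n$. If $m\ge2$, its two ends have type at least $1$, so (7) applies to them. Its inner members have type $2$. Their total weight is $b/(\gamma(\gamma+1))$, where $b$ is the sum of their bonuses.

**Case 1: $m=1$.** By (9), the weight is at most $1/n$.

**Case 2: $m\ge2$ and $r=1$.** The row of each end covers another member of this chain, as well as the $n-1$ leaders of the other chains. So each end has cost at least $n$. If $b=0$, the chain has weight at most $1/n$.

The row of an inner member needs separate arcs on its two sides, so its cost is at least $n+1$. Thus $b>0$ implies $\gamma\ge n+1$. Each end then has weight at most $1/(2(n+1))$. The Claim gives $b\le(\gamma+1)/(\gamma-1)$. The chain has weight at most
$$\frac1{n+1}+\frac1{\gamma(\gamma-1)}\le\frac1{n+1}+\frac1{n(n+1)}=\frac1n.$$

**Case 3: $r\ge2$ and $n\ge\gamma+2$.** By (9), no member has cost $\gamma$, so $b=0$. The ends have total weight at most $1/(n-1)\le r/n$.

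**Case 4: $r\ge2$ and $n=\gamma+1$.** By (9), only leaders can have cost $\gamma$. Since $k_1$ is a leader, $b\le r-1$. The chain has weight at most
$$\frac1\gamma+\frac{r-1}{\gamma(\gamma+1)}=\frac{\gamma+r}{\gamma(\gamma+1)}\le\frac r{\gamma+1},$$
because $\gamma,r\ge2$.

**Case 5: $r\ge2$ and $n\le\gamma$.** By (7) and (9), each end has weight at most $1/(2n)$. It is enough to prove
$$b\le(\gamma+1)(r-1),\tag{10}$$
since the inner members then have weight at most $(r-1)/\gamma\le(r-1)/n$.

Suppose $\gamma\ge3$. At most $2r-2$ inner members of the chain are first or last in their group. By the Claim, the others contribute at most $1$ per group. Hence $b\le3r-2\le4(r-1)$, which gives (10).

Suppose $\gamma=2$. Then $r=n=2$, and we must show $b\le3$. We may assume $b>0$. Let $k_u$ and $k_v$ be the first and last inner members of cost $2$. If $v\le u+2$, at most three members contribute to $b$, and we are done.

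Otherwise $v\ge u+3$. An inner member of cost $2$ uses one arc for all members on its left and one for all members on its right. So each of the lists
$$k_1,\ldots,k_{v-1}\qquad\text{and}\qquad k_{u+1},\ldots,k_m$$
spans distance at most $\ell$. Every member from $k_u$ to $k_v$ is an inner member of at least one list. The Claim gives $b\le3/2+3/2=3$.

Summing over all chains proves the proposition. ∎

We now prove Theorem 1. Propositions 1 and 2 for $w_0$ give $S\ge\sum_j\varphi(c_j)$. The function $\varphi$ is convex and decreasing. By (3) and Jensen's inequality,
$$R\ge\varphi(\gamma)=R_0-\frac{\ell}{\gamma+1}.$$

Next suppose $K\ge(\gamma^2+2\gamma-2)\ell$. Since $\gamma\ge2$, this implies $K>(2\gamma+1)\ell$. Define $\psi(c)=\varphi(c)$ for nonnegative integers $c\ne\gamma$, and $\psi(\gamma)=R_0$. The two propositions for $w$ give $S\ge\sum_j\psi(c_j)$.

Raising the value at $\gamma$ can decrease only the second difference centred at $\gamma$. That difference is
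$$\frac{2(K+2\ell+1)}{\gamma(\gamma+1)(\gamma+2)}-\frac{2\ell}{\gamma+1}\ge0.$$
So $\psi$ is a convex sequence. It is bounded, and hence nonincreasing. Jensen's inequality for its linear interpolation, together with (3), gives $R\ge\psi(\gamma)=R_0$. ∎

## Appendix B: Proof of Theorem 3(a)

For dedicated caches, Yan et al. [2] proved $F\ge\binom K\gamma$ for regular PDAs of gain $\gamma+1$. Further bounds at fixed subpacketization appear in [11]. We use an entropy argument of the kind behind Han's inequality [12], applied to blocks of $L$ users.

Suppose the gain is at least $p+\varepsilon$ along a subsequence, where $\varepsilon>0$ is fixed. We may assume $K\ge2\gamma L$. Put
$$\eta=\frac{\varepsilon}{4(p+\varepsilon)},\qquad C=\frac\gamma\eta.$$
Below, $O(1)$ depends only on $\gamma,p,\varepsilon$.

By (3), there are at least $(K-\gamma L)F$ non-star positions, and at most $\eta KF$ of them lie in rows of cost greater than $C$. Discard those positions. For each integer, split its remaining positions into disjoint ordered $(p+1)$-tuples, with at most $p$ left over. Since $S\le(K-\gamma L)F/(p+\varepsilon)$, the tuples contain at least
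$$(K-\gamma L)F-pS-\eta KF\ge\eta KF$$
positions in total.

Choose a tuple $\big((J_i,U_i)\big)_{i=0}^p$ uniformly at random, where $J_i$ is a row and $U_i\in[1:K]$ is a column. Let $B_i=\lceil U_i/L\rceil$, and let $B_{-i}$ list the other $p$ block indices.

Each position determines its tuple, so $H(J_i,U_i)\ge\log(KF)-O(1)$. Also $H(J_i)\le\log F$ and $H(U_i\mid B_i)\le\log L$. Therefore
$$H(B_i\mid J_i)\ge\log(K/L)-O(1).$$

By C3, the other columns of the tuple lie in $T_{J_i}$. This set is a union of at most $C$ arcs, and each arc meets at most three blocks. Hence $H(B_{-i}\mid J_i)\le p\log(3C)$. It follows that
$$H(B_i\mid B_{-i})\ge H(B_i\mid J_i,B_{-i})\ge H(B_i\mid J_i)-H(B_{-i}\mid J_i)\ge\log(K/L)-O(1).$$
The chain rule now gives
$$\log F\ge H(J_0)\ge H(B_1,\ldots,B_p)-O(1)\ge\sum_{i=1}^pH(B_i\mid B_{-i})-O(1)\ge p\log(K/L)-O(1).$$
This contradicts $F=o\big((K/L)^p\big)$. ∎

## References

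[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

[3] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[4] J. Wang, M. Cheng, and Y. Wu, "Multi-access coded caching with optimal rate and linear subpacketization under PDA and consecutive cyclic placement," arXiv:2209.02987, 2022.

[5] M. Cheng, K. Wan, D. Liang, M. Zhang, and G. Caire, "A novel transformation approach of shared-link coded caching schemes for multiaccess networks," *IEEE Trans. Commun.*, vol. 69, no. 11, 2021.

[6] B. Serbetci, E. Parrinello, and P. Elia, "Multi-access coded caching: gains beyond cache-redundancy," in *Proc. IEEE Information Theory Workshop*, 2019.

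[7] M. Li, M. Cheng, K. Wan, and G. Caire, "A new construction structure on multi-access coded caching with linear subpacketization: cyclic multi-access non-half-sum disjoint packing," arXiv:2601.10510, 2026.

[8] K. S. Reddy and N. Karamchandani, "Rate-memory trade-off for multi-access coded caching with uncoded placement," arXiv:1909.01756, 2019.

[9] K. S. Reddy and N. Karamchandani, "Structured index coding problem and multi-access coded caching," arXiv:2012.04705, 2020.

[10] K. Wan, H. Wei, M. Cheng, and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006, 2026.

[11] M. Cheng, Y. Huang, Y. Wu, and J. Wang, "Fundamental limits of coded caching with fixed subpacketization," arXiv:2510.22145, 2025.

[12] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, no. 2, 1978.
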